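\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\End}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}

\title{Controllability of the wave equation with memory\\ at finitely many instants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask at which finite sets $S$ of instants a Dirichlet boundary control can assign arbitrary $L^2$ values to the deformation of a wave equation with a scalar convolution memory of class $H^3$. We define a number $\kappa(S)$ which depends only on $S$. Exact controllability holds if $\kappa(S)$ is larger than half the sharp control time of the wave equation, and fails if it is smaller. The case of equality is not decided. For three instants, late enough and with gaps $h_1$, $h_2$, we find $\kappa(S)=h_1+h_2-\gcd(h_1,h_2)$. The same number governs approximate controllability of the memoryless equation, but in general not that of the equation with memory.
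\end{abstract}

\section{Introduction}

Let $\Omega$ be a bounded region with $C^2$ boundary and let $\Gamma\neq\emptyset$ be relatively open in $\partial\Omega$. The system studied here is
\begin{equation}\label{eq:sys}
w'=2\alpha w+\int_0^tN(t-s)\Delta w(s)\dd s\,,\qquad
\left\{\begin{array}{l} w(0)=0\,,\\ w=f \mbox{ on }\Gamma\,,\quad w=0\mbox{ on }\partial\Omega\setminus\Gamma\,.\end{array}\right.
\end{equation}
Throughout, $\alpha$ and $N$ are real, $N\in H^3(0,T)$ for every $T$, $N(0)=1$, and the control $f$ is square integrable. The choice $\alpha=0$, $N=1$ gives the \emph{associated wave equation} $u''=\Delta u$.

Pandolfi~\cite{P} proved that if the pair $(u,u')$ is controllable at time $2T$, then $w$ alone can be steered to any target in $L^2(\Omega)$ at time $T+\epsilon$. But $w(t)$ is only a part of the state, and one may try to use the remaining freedom to hit a second target, then a third. So we ask:
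\begin{quote}
for which sets $S=\{t_1<\dots<t_k\}\subset(0,+\infty)$ can one control give arbitrary values to all the \emph{snapshots} $w(t_1),\dots,w(t_k)$?
\end{quote}

Let $T_e$ be the infimum of the times at which $u$ alone is exactly controllable. Repeated use of the result of~\cite{P} works when $t_1$ and all the gaps exceed $T_e$. This condition is far from necessary. We define a number $\kappa(S)$, independent of $\Omega$, $\Gamma$, $\alpha$ and $N$, and we prove that the snapshots can be assigned if $\kappa(S)>T_e$ and cannot if $\kappa(S)<T_e$. We do not decide the case of equality.

The dependence on $S$ is arithmetic. For three instants with gaps $h_1$, $h_2$ and with $t_1\geq2(h_1+h_2)$,
\[
\kappa(S)=h_1+h_2-\gcd(h_1,h_2)\,,
\]
where the $\gcd$ of incommensurable numbers is $0$. For example, let $T_e=1$ and $t_1=4$. Three snapshots can be assigned when the gaps are $0.6$ and $0.61$, but not when both gaps are increased to $0.9$. No Diophantine condition is needed for irrational $h_1/h_2$.

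For the memoryless equation, $\kappa(S)$ gives the threshold for approximate controllability too. This statement does not lift to~(\ref{eq:sys}). Let $\alpha=0$, let $N$ be a sum of $m$ distinct decaying exponentials with positive weights, and let $t_1>2T_e$. Then $m+1$ equally spaced snapshots can be approximately assigned for every spacing outside a countable set. When the spacing is small, $m+2$ cannot.

Section~\ref{s:wave} collects the facts on the wave equation that we use. Section~\ref{s:sol} represents the solutions of~(\ref{eq:sys}) and contains the precise statements. The number $\kappa(S)$ is studied in Section~\ref{s:kappa}. Controllability is proved in Section~\ref{s:suff}, lack of controllability in Section~\ref{s:nec}, and exponential kernels are treated in Section~\ref{s:prony}. A regularity result is postponed to the appendix.

\subsection{Comments on previous results}

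Controllability of~(\ref{eq:sys}) at one instant is surveyed in~\cite{Psurvey}. The sharp time for the pair $(w,w')$ is in~\cite{Psharp}, and the pair temperature/flux is studied in~\cite{AP}. From~\cite{P} we take the scheme used to pass from the wave equation to~(\ref{eq:sys}): the annihilator of the reachable set is finite dimensional and invariant under the laplacian, and therefore trivial. For several instants, however, the result for the wave equation has to be proved first.

Snapshots of \emph{uncontrolled} waves are studied in~\cite{Vest} for a string and in~\cite{GWKC} in $\R^n$. There, small denominators appear, and three snapshots obey a compatibility condition, which is identity~(\ref{eq:three}) below. Boundary controls for a string with a shape prescribed at an intermediate time are constructed by separation of variables in~\cite{BS}. Arithmetic conditions on the \emph{positions} of point actuators on a line appear in~\cite{AS}. We know of no earlier characterization of the admissible sets of instants, even for the memoryless equation.

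The expression $h_1+h_2-\gcd(h_1,h_2)$ is that of the periodicity theorem of Fine and Wilf~\cite{FW}. The partial reflections which define $\kappa(S)$ form a system of isometries in the sense of~\cite{GLP}, and the commutator argument in Lemma~\ref{l:finite} and the count in Theorem~\ref{t:values}(4) are ideas from that theory. The representation~(\ref{eq:V}) is a form of subordination, see~\cite{Pruss}.

\section{Preliminaries on the wave equation}\label{s:wave}

We put $X=L^2(\Omega)$ and $U=L^2(\Gamma)$. The equations are real, so we may use complex scalars. The letter $M$ denotes constants which may change from line to line, and $\|\cdot\|_I$ is the $L^2$ norm on the interval $I$.

Let $A$ be the Dirichlet laplacian, $\Lambda=(-A)^{1/2}$, and let $R_+(t)=\cos t\Lambda$ be the cosine operator. Let $\{\phi_n\}$ be a real orthonormal basis of $X$ with $\Lambda\phi_n=\lambda_n\phi_n$ and $0<\lambda_1\leq\lambda_2\leq\cdots$. The normal derivative on $\Gamma$ is denoted $\gamma_1$. It is bounded from $\dom A$ to $U$. For $\eta=\sum\eta_n\phi_n\in X$ we put
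\[
\Psi_n=\frac{\gamma_1\phi_n}{\lambda_n}\,,\qquad z_\eta(t)=\sum\eta_n\Psi_n\sin\lambda_nt\,,\qquad c_\eta(t)=\sum\eta_n\Psi_n\cos\lambda_nt\,.
\]
The direct inequality~\cite{Lions} states that, for every bounded interval $I$,
\begin{equation}\label{eq:direct}
\|z_\eta\|_I+\|c_\eta\|_I\leq M\|\eta\|\,.
\end{equation}
The function $z_\eta$ is odd, and
\begin{equation}\label{eq:cos}
2z_{R_+(\tau)\eta}(t)=z_\eta(t+\tau)+z_\eta(t-\tau)\,.
\end{equation}

The solution of the associated wave equation satisfies
\[
\langle u(T),\eta\rangle=-\int_0^T\langle f(t),z_\eta(T-t)\rangle\dd t\,.
\]
Hence $f\mapsto u(T)$ is onto $X$ if and only if
\begin{equation}\label{eq:obs}
\|\eta\|\leq M\|z_\eta\|_{(0,T)}\qquad\mbox{for all }\eta\in X\,,
\end{equation}
and it has dense image if and only if
\begin{equation}\label{eq:uc}
z_\eta=0\mbox{ on }(0,T)\ \Longrightarrow\ \eta=0\,.
\end{equation}
We denote by $T_e$ and $T_a$ the infima of the times for which~(\ref{eq:obs}) and~(\ref{eq:uc}) hold, respectively ($\inf\emptyset=+\infty$). Both are positive, since the propagation speed is finite. No geometric description of these times will be needed.

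\subsection{A consequence for the exponentials}

\begin{Lemma}\label{l:pair}
If the bounded interval $I$ is longer than $2T_e$ then, for all $\{a_n^\pm\}\in l^2$,
\begin{equation}\label{eq:pair}
\sum_{n,\pm}|a_n^\pm|^2\leq M\Big\|\sum_{n,\pm}a_n^\pm\Psi_ne^{\pm i\lambda_nt}\Big\|_I^2\,.
\end{equation}
\end{Lemma}
\Proof We may take $I=(-T,T)$ with $T>T_e$. Even and odd functions are orthogonal, so by~(\ref{eq:obs}) it suffices to prove $\|\eta\|\leq M\|c_\eta\|_I$. Let $0<\theta_0<T-T_e$. The identity $2z_{\sin(\theta\Lambda)\eta}(t)=c_\eta(t-\theta)-c_\eta(t+\theta)$ gives $\|\sin(\theta\Lambda)\eta\|\leq M\|c_\eta\|_I$ for $0<\theta<\theta_0$. Now square, integrate in $\theta$, and use $\inf_n\int_0^{\theta_0}\sin^2\lambda_n\theta\dd\theta>0$.\End

Conversely, (\ref{eq:pair}) on $(-T,T)$ contains~(\ref{eq:obs}). So $2T_e$ is the usual sharp control time of the pair $(u,u')$.

\section{The solutions of System~(\ref{eq:sys}) and the results}\label{s:sol}

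Solutions are defined as in~\cite[Sect.~3]{P}, by the MacCamy trick. There are real numbers $b$, $c$ and a real $K\in L^2_{\rm loc}[0,+\infty)$ such that $e^{-ct}w$, which we rename $w$, solves
\begin{equation}\label{eq:mac}
w''=\Delta w+\mathcal Kw\,,\qquad\mathcal Kw=bw+K*w\,,\qquad w(0)=w'(0)=0\,,
\end{equation}
with control $e^{-ct}f$, renamed $f$. The solution belongs to $C([0,T];X)$ and depends continuously on $f$. The factor $e^{-ct}$ has no effect on controllability.

Let $s_\lambda$ solve $s''=-\lambda^2s+\mathcal Ks$, $s(0)=0$, $s'(0)=1$, and let $s^0_\lambda(t)=\lambda^{-1}\sin\lambda t$. Picard iteration gives $s_\lambda=\sum_{n\geq0}\mathcal K^n(s^0_\lambda)^{*(n+1)}$. We introduce
\[
(Wz)(t)=\frac12\int_0^tsz(s)\dd s\,.
\]
On Laplace transforms, $W$ acts as $-(2\sigma)^{-1}\mathrm d/\mathrm d\sigma$. Hence $W^ns_\lambda^0=n!\,(s_\lambda^0)^{*(n+1)}$ and
\begin{equation}\label{eq:V}
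s_\lambda=Vs^0_\lambda\,,\qquad V=\sum_{n\geq0}\frac1{n!}\mathcal K^nW^n\,.
\end{equation}
The operator $V$ is causal, bounded on every $L^2(0,T;U)$, and independent of $\lambda$. Projecting~(\ref{eq:mac}) on the $\phi_n$ we get
\begin{equation}\label{eq:dual}
\langle w(T),\eta\rangle=-\int_0^T\langle f(t),(Vz_\eta)(T-t)\rangle\dd t\,.
\end{equation}

Let $\mathcal H^m$ be the space of the functions in $H^m(0,T;U)$ whose derivatives of order less than $m$ vanish at $0$.

\begin{Lemma}\label{l:V}
For every $T$ we have $\|(V-I)z_\eta\|_{(0,T)}\leq M\|\Lambda^{-1}\eta\|$. If $m\in\{0,1\}$ and $\eta\in\dom\Lambda^m$, then $(V-I)z_\eta\in\mathcal H^{m+1}$.
\end{Lemma}
\Proof The operators $\mathcal K$ and $W$ are bounded on each $\mathcal H^m$, so $V-I=V_1W$ with $V_1$ bounded on each $\mathcal H^m$. The estimate follows from~(\ref{eq:direct}) and
\[
2Wz_\eta(t)=-tc_{\Lambda^{-1}\eta}(t)+\int_0^tc_{\Lambda^{-1}\eta}(s)\dd s\,.
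\]
For the second statement, note that $W\mathcal H^m\subset\mathcal H^{m+1}$, and that $z_\eta=\int_0^tc_{\Lambda\eta}\in\mathcal H^1$ when $\eta\in\dom\Lambda$.\End

\begin{Definition}
The reachable set at the instants $S=\{t_1<\dots<t_k\}$ is
\[
R_M(S)=\{(w(t_1),\dots,w(t_k))\,:\ f\in L^2(0,t_k;U)\}\subset X^k\,.
\]
For the associated wave equation this set is denoted $R_0(S)$.
\end{Definition}

\begin{Definition}\label{d:kappa}
An \emph{$r$-path} is a sequence of real numbers $x_0,\dots,x_n$ such that
\[
\tfrac12(x_{i-1}+x_i)=t_{j_i}\in S\,,\qquad|x_i-x_{i-1}|\leq2r\qquad(1\leq i\leq n)\,.
\]
It is \emph{reduced} if $j_i\neq j_{i+1}$ for every $i$. An \emph{$r$-circuit} is a reduced $r$-path with $n\geq1$ such that
\[
\mbox{either\quad {\rm(a)} $n$ is even and $x_n=x_0$,\qquad or\quad {\rm(b)} $x_0\leq r$ and $x_n\leq r$.}
\]
We put $\kappa(S)=\inf\{r>0:\mbox{ an $r$-circuit exists}\}$.
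\end{Definition}

\begin{Remark}
{\rm The definition comes from the elastic string $(0,r)$ controlled at $0$. Its motions are $u(r-s,t)=G(t+s)-G(t-s)$, where $G\in L^2_{\rm loc}$ is any function which vanishes on $(-\infty,r]$. So the snapshots are the increments of $G$ along the sides of the $r$-paths, and along a circuit these increments add up to zero.}
\end{Remark}

Our main result is the following.

\begin{Theorem}\label{t:main}
Let $S\subset(0,+\infty)$ be finite and nonempty.
\begin{enumerate}
\item If $\kappa(S)>T_e$ then $R_M(S)=X^k$. If $\kappa(S)<T_e$ then $R_M(S)\neq X^k$.
\item If $\kappa(S)>T_a$ then $R_0(S)$ is dense in $X^k$. If $\kappa(S)<T_a$ then it is not dense.
\end{enumerate}
\end{Theorem}

The next theorem shows that $R_0$ cannot be replaced by $R_M$ in the second statement. A hat denotes the Laplace transform.

\begin{Theorem}\label{t:prony}
Let $\hat N$ be rational and let $d$ be the degree of the rational function $(\sigma-2\alpha)/\hat N(\sigma)$. Let $S_{k,h}=\{t_1,t_1+h,\dots,t_1+(k-1)h\}$.
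\begin{enumerate}
\item If $t_1>2T_e$ then $R_M(S_{d,h})$ is dense for every $h>0$ outside a countable set.
\item There is $h_0>0$ such that $R_M(S_{d+1,h})$ is not dense if $h<h_0$, whatever $t_1$.
\end{enumerate}
\end{Theorem}

For the wave equation $d=2$. If $\alpha=0$ and $N$ is a sum of $m$ distinct decaying exponentials with positive weights, then $d=m+1$.

We shall work with the adjoint operators. Write $g^+=g\,\mathbf 1_{(0,+\infty)}$. For $\xi=(\xi_1,\dots,\xi_k)\in X^k$ and $t>0$ put
\[
(\OO_0\xi)(t)=\sum_jz_{\xi_j}^+(t_j-t)\,,\qquad(\OO_M\xi)(t)=\sum_j(Vz_{\xi_j})^+(t_j-t)\,.
\]
By~(\ref{eq:dual}), $R_M(S)$ is the image of $\OO_M^*$. So $R_M(S)^\perp=\ker\OO_M$, and $R_M(S)=X^k$ if and only if $\OO_M$ is bounded from below. The same holds for $R_0(S)$ and $\OO_0$. Lemma~\ref{l:V} gives
\begin{equation}\label{eq:compact}
\|(\OO_M-\OO_0)\xi\|\leq M\|\Lambda^{-1}\xi\|\,.
\end{equation}

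\section{The number $\kappa(S)$}\label{s:kappa}

We write $\kappa=\kappa(S)$. A path is determined by $x_0$ and by its \emph{word} $j_1\dots j_n$, since $x_i$ is the reflection of $x_{i-1}$ in $t_{j_i}$. Words are multiplied by concatenation, and two equal adjacent letters cancel. The words of even length form a free group of rank $k-1$. Such a word $g$ acts on $\R$ as the translation by $\delta(g)=2\sum(-1)^it_{j_i}$, and $\delta$ is a homomorphism.

A word of odd length acts as a reflection. The fixed points of all these reflections form a countable set $\mathcal E$, which is invariant under every word.

If we replace $x_0$ by $x_0+\theta$ and keep the word, then $x_i$ becomes $x_i+(-1)^i\theta$, and an $r$-path becomes an $(r+|\theta|)$-path. We call this operation a \emph{shift}.

\subsection{The case $r<\kappa$}

\begin{Lemma}\label{l:finite}
If $r<\kappa$, the reduced $r$-paths have a bounded number of sides.
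\end{Lemma}
\Proof Suppose not. All vertices lie in $[t_1-r,t_k+r]$, so a diagonal argument gives an infinite reduced $r$-path. Fix $0<\epsilon<\kappa-r$. There are even indices $i_0<i_1<\cdots$ such that $|x_{i_m}-x_{i_0}|<\epsilon$. For $m\geq1$ let $g_m$ be the word of the part of the path between $i_0$ and $i_m$. These words are even, nontrivial and distinct, and $|\delta(g_m)|<\epsilon$.

We have $\delta(g_1)\neq0$, since no $r$-circuit exists. In a free group the centralizer of a nontrivial element is infinite cyclic. On the centralizer of $g_1$ the map $\delta$ is therefore injective, with discrete image. Hence some $g_m$ does not commute with $g_1$.

Starting from $x=x_{i_0}$, follow in turn the words $g_1$, $g_m$, $g_1^{-1}$, $g_m^{-1}$:
\[
x\ \to\ x+\delta(g_1)\ \to\ x+\delta(g_1)+\delta(g_m)\ \to\ x+\delta(g_m)\ \to\ x\,.
\]
Each of the four pieces is a part of the original path, shifted by less than $\epsilon$ and possibly reversed. So this is a closed $(r+\epsilon)$-path. It remains so when equal adjacent letters are cancelled. The reduced word is even and nonempty, because the commutator is nontrivial. We have found an $(r+\epsilon)$-circuit, which contradicts $r+\epsilon<\kappa$.\End

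Let $Y$ be a Hilbert space. If $q_1,\dots,q_k\in L^2(\R;Y)$ are \emph{odd} and vanish outside $(-r,r)$, we define $D_rq\in L^2(r,+\infty;Y)$ by
\[
(D_rq)(x)=\sum_jq_j(x-t_j)\,,\qquad x>r\,.
\]

\begin{Lemma}\label{l:D}
If $r<\kappa$ then $\|q\|\leq M\|D_rq\|$.
\end{Lemma}
\Proof Consider the graph on $\R\setminus\mathcal E$ with edges $\{t_j-s,t_j+s\}$, $0<s<r$. It has no odd cycle, by the definition of $\mathcal E$, and no even cycle, since $r<\kappa$. Its components are therefore trees. Vertices have degree at most $k$, and by Lemma~\ref{l:finite} the trees have diameter at most some number $n_0$. Each tree has at most one vertex $\leq r$, since there is no circuit of type~(b).

Remove an edge $\{t_j-s,t_j+s\}$. Its tree splits into two finite parts, and one of them, say $B$, is contained in $(r,+\infty)$. In the sum $\sum_{x\in B}(D_rq)(x)$ the two contributions of every edge inside $B$ cancel, because the $q_i$ are odd. So the sum equals $\pm q_j(s)$. If $D_rq$ is extended by zero, it follows that
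\[
\|q_j(s)\|\leq\sum_g\big\|(D_rq)\big(g(t_j+s)\big)\big\|\,,
\]
where $g$ runs over the finitely many words of length at most $n_0$. Each $g$ is an isometry of $\R$, so we can take $L^2$ norms in $s$.\End

\subsection{The case $r>\kappa$}

An \emph{$r$-relation} is a $k$-tuple of real, \emph{even}, finitely supported measures $\mu_j$ on $[-r,r]$, not all zero, whose translates $\nu_j=\mu_j(\cdot-t_j)$ satisfy $\sum_j\nu_j=0$ on $(r,+\infty)$.

\begin{Lemma}\label{l:rel}
An $r$-relation exists if $r>\kappa$. None exists if $r<\kappa$.
\end{Lemma}
\Proof Let $r>\kappa$. A small shift of an $r'$-circuit with $r'<r$ gives an $r$-circuit which avoids $\mathcal E$. Take such a circuit with the least number $n$ of sides. If $x_i=x_{i'}$ with $i<i'$, then $i'-i$ is even and $x_i,\dots,x_{i'}$ is a circuit. So the vertices are distinct, except possibly for $x_0=x_n$. With $[x]$ the unit mass at $x$, put
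\[
\nu_j=\sum_{i:\,j_i=j}(-1)^i\big([x_{i-1}]+[x_i]\big)\,.
\]
This measure is symmetric about $t_j$ and supported in $[t_j-r,t_j+r]$. The sum $\sum_j\nu_j=(-1)^n[x_n]-[x_0]$ vanishes on $(r,+\infty)$, and $\nu_{j_1}(\{x_1\})=-1$.

Let $r+\epsilon<\kappa$. The convolution of an $r$-relation with $\operatorname{sgn}(s)\mathbf 1_{(-\epsilon,\epsilon)}(s)$ would be a nonzero element of $\ker D_{r+\epsilon}$, contrary to Lemma~\ref{l:D}.\End

\subsection{The computation of $\kappa(S)$}

It is clear that $\kappa(S)>0$, and that $\kappa(S)$ does not increase when instants are added to $S$.

\begin{Theorem}\label{t:values}
\begin{enumerate}
\item $\kappa(\{t_1\})=t_1$.
\item $\kappa(\{t_1,t_1+h\})=t_1/2+\operatorname{dist}(t_1/2,h\mathbb Z)$.
\item For three instants with gaps $h_1$, $h_2$ we have $\kappa\leq h_1+h_2-\gcd(h_1,h_2)$. Equality holds if $t_1\geq2(h_1+h_2)$.
\item For every $S$ we have $k\kappa\leq t_k$ and $(k-2)\kappa\leq t_k-t_1$.
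\end{enumerate}
\end{Theorem}
\Proof (1) A circuit has one side, with midpoint $t_1$ and both ends $\leq r$.

(2) The stated value is the minimum of $r_m=\max(mh,t_1-mh)$ over $m\in\mathbb Z$, and it is attained at some $m\geq0$. Start from $x_0=t_1-mh$ and follow the word $1212\dots1$ of length $2m+1$. The sides have half-lengths $mh,(m-1)h,\dots,0,\dots,mh$ and the path returns to $x_0$. It is an $r_m$-circuit of type~(b).

Conversely, a reduced word of even length $n$ translates by $\pm nh$. So every $r$-circuit is of type~(b), and $x_0,x_n\in[t_1-r,r]$. If $n$ is odd then $(x_0+x_n)/2\in t_1+h\mathbb Z$, and if $n$ is even then $|x_n-x_0|\geq2h$. In both cases $[t_1-r,r]$ contains a point $t_1-mh$, that is, $r\geq r_m$.

(3) Put $\ell=h_1+h_2$ and $h=\gcd(h_1,h_2)$. In terms of $P_j(\lambda)=\int\cos\lambda s\dd\mu_j(s)$, the equality $\sum\nu_j=0$ on $\R$ reads
\begin{equation}\label{eq:P}
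P_1e^{-ih_1\lambda}+P_2+P_3e^{ih_2\lambda}=0\,.
\end{equation}
Consider the identity
\begin{equation}\label{eq:three}
e^{-ih_1\lambda}\sin h_2\lambda-\sin\ell\lambda+e^{ih_2\lambda}\sin h_1\lambda=0\,.
\end{equation}
If $h>0$, division by $\sin h\lambda$ turns the three sines into cosine polynomials and gives an $(\ell-h)$-relation. If $h=0$, multiplication by $\sin\epsilon\lambda$ gives an $(\ell+\epsilon)$-relation. So $\kappa\leq\ell-h$.

Now let $t_1\geq2\ell$ and suppose $\kappa<r<\ell-h$. Since $t_1-r>r$, an $r$-relation satisfies~(\ref{eq:P}). Multiplying by $e^{ih_1\lambda}$ or by $e^{-ih_2\lambda}$ and taking imaginary parts we get
\[
P_2\sin h_1\lambda=-P_3\sin\ell\lambda\,,\qquad P_2\sin h_2\lambda=-P_1\sin\ell\lambda\,.
\]
Hence $P_2\not\equiv0$, and $P_2(m\pi/\ell)=0$ for every integer $m$ such that $mh_1/\ell\notin\mathbb Z$. These zeros have density $(\ell-h)/\pi$. Since $|P_2(\lambda)|\leq Me^{r|\operatorname{Im}\lambda|}$, Jensen's formula gives $r\geq\ell-h$, a contradiction.

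(4) Let $r<\kappa$. Root each tree in the proof of Lemma~\ref{l:D} at its smallest vertex, and map each edge to its end farther from the root. This map is injective and has the form $(j,s)\mapsto t_j\pm s$. The sign is measurable, being decided by finitely many linear inequalities. So the image has measure $kr$. It is contained in the interval $(\max(r,t_1-r),\,t_k+r)$. Now let $r\to\kappa$.\End

By (4) and Theorem~\ref{t:main}, at most $2+L/T_e$ snapshots can be exactly assigned within a time window of length $L$.

\section{The proof of controllability}\label{s:suff}

We prove the positive statements of Theorem~\ref{t:main}, first for the wave equation and then for the system with memory.

\subsection{The first step: the snapshots of the wave equation}

Fix $0<T<r<\kappa$. Let $\Pi$ be the orthogonal projection of $L^2(r,+\infty;Y)$ onto $(\operatorname{im}D_r)^\perp$. By Lemma~\ref{l:D}, $\ker\Pi=\operatorname{im}D_r$. Like $D_r$, the operator $\Pi$ is its scalar version tensored with the identity of $Y$. So it commutes with bounded operators $Y\to Y'$ applied to the values.

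To $\xi\in X^k$ we associate the $X$-valued functions
\[
p_j(s)=\mathbf 1_{(-\infty,0)}(s)R_+(s)\xi_j\,,\qquad p(x)=\sum_jp_j(x-t_j)\quad(x>r)\,,\qquad F=\Pi p\,.
\]
We show that $F$ determines $\xi$, and that $\OO_0\xi$ determines $z_{F(x)}$ on $(-r,r)$.

\begin{Lemma}\label{l:F}
We have $\|\xi\|\leq M\|F\|_{(r,+\infty)}$.
\end{Lemma}
\Proof Write $F=p-D_rq$ and $e_j=p_j-q_j$, so that $F(x)=\sum e_j(x-t_j)$ for $x>r$. Fix $\tau>0$ with $r+\tau<\kappa$ and put
\[
(Lg)(s)=g(s+\tau)+g(s-\tau)-2R_+(\tau)g(s)\,.
\]
The cosine formula $2R_+(\tau)R_+(s)=R_+(s+\tau)+R_+(s-\tau)$ gives
\[
(Lp_j)(s)=\operatorname{sgn}(s)\,\mathbf 1_{(-\tau,\tau)}(s)\,R_+(\tau-|s|)\xi_j\,.
\]
So $Lp_j$ is odd, and so is $Lq_j$. Both vanish outside $(-r-\tau,r+\tau)$. Thus $LF=D_{r+\tau}(Le_1,\dots,Le_k)$ on $(r+\tau,+\infty)$, and Lemma~\ref{l:D} gives $\|Le_j\|_\R\leq M\|F\|$.

By the definition of $L$, for every real $\rho$,
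\[
\|e_j\|_{(\rho-\tau,+\infty)}\leq\|Le_j\|_\R+3\|e_j\|_{(\rho,+\infty)}\,.
\]
Since $e_j=0$ on $(r,+\infty)$, finitely many steps give $\|e_j\|_{(-r,r)}\leq M\|F\|$. The even part of $e_j$ is $\frac12R_+(s)\xi_j$, and $\inf_n\int_{-r}^r\cos^2\lambda_ns\dd s>0$. The result follows.\End

\begin{Lemma}\label{l:link}
Let $y=\OO_0\xi$. For almost every $x>r$ and $\tau\in(-r,r)$,
\begin{equation}\label{eq:link}
2z_{F(x)}(\tau)=\Pi\big[y(\cdot-\tau)-y(\cdot+\tau)\big](x)\,.
\end{equation}
\end{Lemma}
\Proof Both sides are odd in $\tau$, so let $\tau>0$. Put $z_j=z_{\xi_j}$. By~(\ref{eq:cos}), $2z_{p_j(s)}(\tau)$ equals $z_j(\tau+s)+z_j(\tau-s)$ for $s<0$, and it is zero for $s>0$. Using that $z_j$ is odd, one checks on each of the four intervals determined by $-\tau$, $0$, $\tau$ that
\[
z_j^+(\tau-s)-z_j^+(-\tau-s)-2z_{p_j(s)}(\tau)=\operatorname{sgn}(s)\,z_j^+(\tau-|s|)\,.
\]
The right hand side is odd in $s$ and vanishes outside $(-r,r)$. Put $s=x-t_j$ and sum over $j$. We find that
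\[
x\mapsto y(x-\tau)-y(x+\tau)-2z_{p(x)}(\tau)
\]
belongs to $\operatorname{im}D_r$. Now apply $\Pi$, which commutes with the bounded map $\eta\mapsto z_\eta$ from $X$ to $L^2(-r,r;U)$.\End

Let $\kappa>T_a$ and choose $T>T_a$. If $\OO_0\xi=0$, then~(\ref{eq:link}) and~(\ref{eq:uc}) give $F=0$, and Lemma~\ref{l:F} gives $\xi=0$. So $R_0(S)$ is dense.

Let $\kappa>T_e$ and choose $T>T_e$. We apply~(\ref{eq:obs}) to each $F(x)$ and obtain
\begin{equation}\label{eq:chain}
\|\xi\|^2\leq M\|F\|^2\leq M\int_0^T\!\!\int_r^{+\infty}\|z_{F(x)}(\tau)\|^2\dd x\dd\tau\leq M\|\OO_0\xi\|^2\,.
\end{equation}
So $R_0(S)=X^k$.

\subsection{The space $R_M(S)^\perp$}

In the rest of this section $\kappa>T_e$. By~(\ref{eq:compact}) and~(\ref{eq:chain}), $\OO_M$ is a compact perturbation of an operator which is bounded from below. Hence $R_M(S)$ is closed and $R_M(S)^\perp=\ker\OO_M$ is finite dimensional. We need the following result, which is proved in the appendix.

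\begin{Theorem}\label{t:reg}
Let $\kappa>T_e$. If $\OO_M\xi=0$ then $\xi\in(\dom A)^k$.
\end{Theorem}

For $\eta\in\dom A$ we have $(Vz_\eta)''=Vz_{A\eta}+\mathcal KVz_\eta$ on $(0,+\infty)$. Indeed, this holds for eigenfunctions by~(\ref{eq:V}), and it extends by continuity. So, if $\xi\in(\dom A)^k$ and $y_M=\OO_M\xi$, then on each component of $(0,+\infty)\setminus S$
\[
(\OO_MA\xi)(t)=y_M''(t)-by_M(t)-\int_t^{+\infty}K(s-t)y_M(s)\dd s\,.
\]
Together with Theorem~\ref{t:reg}, this shows that $A$ maps $\ker\OO_M$ into itself.

\subsection{The proof that $R_M(S)^\perp=0$}

If $\ker\OO_M\neq0$, then it contains an eigenvector of $A$. That is, $\xi\neq0$ and $A\xi_j=-\lambda^2\xi_j$ for every $j$, with one $\lambda>0$. Then
\[
\sum_js_\lambda^+(t_j-t)\,\gamma_1\xi_j=0\,,\qquad t>0\,.
\]
Let $j$ be the largest index for which $\xi_j\neq0$. For $t$ slightly smaller than $t_j$ only the $j$-th term is present, and $s_\lambda(t_j-t)\neq0$. So $\gamma_1\xi_j=0$ and $z_{\xi_j}=0$, which contradicts~(\ref{eq:obs}). Hence $R_M(S)=X^k$.

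\section{The lack of controllability}\label{s:nec}

Here we prove the negative statements of Theorem~\ref{t:main}. Let $r>\kappa$ and let $(\mu_j)$ be an $r$-relation. For $\eta\in X$ we define $\xi\in X^k$ by
\[
\xi_j=\int R_+(s)\eta\dd\mu_j(s)\,,\qquad\mbox{so that}\qquad z_{\xi_j}=\mu_j*z_\eta\,.
\]

\begin{Lemma}\label{l:nec}
We have
\[
\|\OO_0\xi\|\leq M\|z_\eta\|_{(0,r)}\,,\qquad\|z_\eta\|_{(0,t_1)}\leq M\big(\|z_\eta\|_{(0,r)}+\|\xi\|\big)\,.
\]
\end{Lemma}
\Proof For $t>0$,
\[
(\OO_0\xi)(t)=\int z_\eta(x-t)\dd\nu^t(x)\,,\qquad\nu^t=\sum_{t_j>t}\nu_j=\sum_j\nu_j-\sum_{t_j\leq t}\nu_j\,.
\]
The first expression of $\nu^t$ is supported in $[t-r,+\infty)$ and the second in $(-\infty,t+r]$. So only the values of $z_\eta$ on $[-r,r]$ occur. The atoms of $\nu^t$ lie in a fixed finite set and have bounded masses. This proves the first inequality.

Choose $j$ with $\mu_j\neq0$ and let $a\in[0,r]$ be its largest atom. The other atoms lie in $[-a,a-\epsilon]$ for some $\epsilon>0$. So $z_\eta(t+a)$ is a fixed linear combination of $z_{\xi_j}(t)$ and of values $z_\eta(t+a')$ with $-a\leq a'\leq a-\epsilon$. By~(\ref{eq:direct}), for each $\rho\geq r$,
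\[
\|z_\eta\|_{(-r,\rho+\epsilon)}\leq M\big(\|z_\eta\|_{(-r,\rho)}+\|\xi_j\|\big)\,.
\]
Finitely many steps give the second inequality.\End

Suppose that $R_0(S)$ is dense, and let $z_\eta=0$ on $(0,r)$. The lemma gives $\OO_0\xi=0$, hence $\xi=0$, hence $z_\eta=0$ on $(0,t_1)$. This means that $\OO_0(\eta,0,\dots,0)=0$, and so $\eta=0$. Thus $T_a\leq r$, and in the limit $T_a\leq\kappa$.

Suppose that $R_M(S)=X^k$, so that $\OO_M$ is bounded from below. Applied to $(\eta,0,\dots,0)$, this gives
\begin{equation}\label{eq:t1}
\|\eta\|\leq M\|Vz_\eta\|_{(0,t_1)}\leq M\|z_\eta\|_{(0,t_1)}\,.
\end{equation}
Applied to $\xi$, together with~(\ref{eq:compact}), it gives $\|\xi\|\leq M(\|\OO_0\xi\|+\|\Lambda^{-1}\eta\|)$. By Lemma~\ref{l:nec},
\begin{equation}\label{eq:weak}
\|\eta\|\leq M\big(\|z_\eta\|_{(0,r)}+\|\Lambda^{-1}\eta\|\big)\,.
\end{equation}
In particular the space $\mathcal N=\{\eta:\ z_\eta=0\mbox{ on }(0,r)\}$ is finite dimensional.

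Let $T>r$ and let $z_\eta=0$ on $(0,T)$. By~(\ref{eq:cos}), $R_+(\theta)\eta\in\mathcal N$ for $|\theta|<T-r$. Cosines with distinct frequencies are linearly independent on every interval, so $\eta$ must be a finite sum of eigenfunctions. Then $z_\eta$ is analytic, hence identically zero, and~(\ref{eq:t1}) gives $\eta=0$.

The map $\eta\mapsto z_\eta\in L^2(0,T;U)$ is thus injective. It has closed range by~(\ref{eq:weak}), since $\Lambda^{-1}$ is compact. So~(\ref{eq:obs}) holds for every $T>\kappa$, that is, $T_e\leq\kappa$. The proof of Theorem~\ref{t:main} is complete.

\section{Exponential kernels: the proof of Theorem~\ref{t:prony}}\label{s:prony}

Comparing the Laplace transforms of~(\ref{eq:sys}) and~(\ref{eq:mac}) we find
\[
\sigma^2-b-\hat K(\sigma)=\frac{\sigma+c-2\alpha}{\hat N(\sigma+c)}=\frac{P(\sigma)}{Q(\sigma)}\,,\qquad\hat s_\lambda=\frac Q{P+\lambda^2Q}\,,
\]
where $P$ and $Q$ are coprime monic polynomials of degrees $d$ and $d-2$. For distinct $\lambda>0$ the polynomials $P+\lambda^2Q$ have no zero in common with each other or with $Q$.

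Let $S=S_{k,h}$, $\xi_j=\sum_n\xi_{j,n}\phi_n$ and $\beta_n=\sum_j|\xi_{j,n}|$. For $0<t<t_1$,
\begin{equation}\label{eq:psi}
(\OO_M\xi)(t_1-t)=\sum_n\psi_n(t)\gamma_1\phi_n\,,\qquad\psi_n(t)=\sum_j\xi_{j,n}s_{\lambda_n}\big(t+(j-1)h\big)\,.
\end{equation}
The function $\psi_n(t)$ is the sum of the residues of $e^{\sigma t}g_n(\sigma)$, where
\[
g_n(\sigma)=\frac{Q(\sigma)}{P(\sigma)+\lambda_n^2Q(\sigma)}\sum_j\xi_{j,n}e^{(j-1)h\sigma}\,.
\]

\subparagraph{The case of $d$ instants}
We exclude the countably many $h$ for which $e^{h\sigma}$ takes the same value at two distinct zeros of one of the polynomials $P+\lambda_n^2Q$. Let $\OO_M\xi=0$. We must prove $\xi=0$.

Fix $\rho>0$ larger than the moduli of the zeros of $Q$. By Rouch\'e's theorem, for $n$ larger than some $n_0$, the polynomial $P+\lambda_n^2Q$ has $d-2$ zeros in $|\sigma|<\rho$, and these tend to the zeros of $Q$. The other two zeros are simple and have the form $\sigma_n^\pm=\pm i\lambda_n+O(1/\lambda_n)$. The residues of $\hat s_{\lambda_n}$ at $\sigma_n^\pm$ are $O(1/\lambda_n)$, and $|g_n|\leq M\beta_n\lambda_n^{-2}$ on $|\sigma|=\rho$. So, for $n>n_0$,
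\[
\psi_n(t)=\frac1{\lambda_n}\sum_\pm a_n^\pm e^{\sigma_n^\pm t}+\chi_n(t)\,,\qquad\{a_n^\pm\}\in l^2\,,\qquad|\chi_n(t)|\leq M\frac{\beta_n}{\lambda_n^2}e^{\rho|t|}\quad(t\in\mathbb C)\,.
\]
Since $\gamma_1$ is bounded on $\dom A$, the function
\[
G=\sum_{n\leq n_0}\psi_n\gamma_1\phi_n+\sum_{n>n_0}\chi_n\gamma_1\phi_n
\]
is entire of exponential type. By~(\ref{eq:psi}),
\begin{equation}\label{eq:G}
\sum_{n>n_0,\,\pm}a_n^\pm\Psi_ne^{\sigma_n^\pm t}=-G(t)\,,\qquad0<t<t_1\,.
\end{equation}

Fix a compact interval $I\subset(0,t_1)$ longer than $2T_e$. If $n_0$ is large, (\ref{eq:pair}) remains true for sums over $n>n_0$ when $\pm i\lambda_n$ is replaced by $\sigma_n^\pm$. To see this, expand $e^{(\sigma_n^\pm\mp i\lambda_n)t}$ in powers of $t$. By~(\ref{eq:direct}) the error has norm at most $M(e^{\epsilon t_1}-1)\|a\|_{l^2}$, where $\epsilon=\sup_{n>n_0}|\sigma_n^\pm\mp i\lambda_n|$.

We apply this inequality to the $m$-th difference quotients of~(\ref{eq:G}) and let the step tend to zero. Fatou's lemma and Cauchy's estimates give
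\[
\sum_{n>n_0,\,\pm}|\sigma_n^\pm|^{2m}|a_n^\pm|^2\leq M\|G^{(m)}\|_I^2\leq M\rho_1^{2m}\,,
\]
with $M$ and $\rho_1$ independent of $m$. Hence only finitely many $a_n^\pm$ are nonzero. Then $\sum\psi_n\gamma_1\phi_n$ is entire, so it vanishes identically, and
\begin{equation}\label{eq:lap}
\sum_n\hat\psi_n(\sigma)\gamma_1\phi_n=0\qquad\mbox{for large }\operatorname{Re}\sigma\,.
\end{equation}

Here $\hat\psi_n$ is the sum of the principal parts of $g_n$. Consider a compact set which contains no zero of $Q$. On this set, for large $n$, $\hat\psi_n$ is the Cauchy integral of $g_n$ over fixed small circles around the zeros of $Q$, and so it is $O(\beta_n\lambda_n^{-2})$. Therefore~(\ref{eq:lap}) extends, as an identity of meromorphic functions, to the complement of the zeros of $Q$.

Distinct eigenvalues contribute distinct poles. So, for each $\lambda$, the finite sum $\sum_{\lambda_n=\lambda}g_n\gamma_1\phi_n$ has no pole. By the choice of $h$, the $U$-valued polynomial
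\[
Z\mapsto\sum_{j=1}^dZ^{j-1}\,\gamma_1\Big(\sum_{\lambda_n=\lambda}\xi_{j,n}\phi_n\Big)
\]
then has $d$ zeros $Z=e^{h\sigma}$, counted with multiplicity. Its degree is less than $d$, so its coefficients vanish. By~(\ref{eq:obs}), $\gamma_1$ is injective on each eigenspace. Hence $\xi=0$.

\subparagraph{The case of $d+1$ instants}
Let $\sigma_1,\dots,\sigma_d$ be the zeros of $P+\lambda^2Q$, repeated according to multiplicity, and define $E_j(\lambda)$ by
\[
\prod_{i=1}^d\big(Z-e^{h\sigma_i}\big)=\sum_{j=1}^{d+1}E_j(\lambda)Z^{j-1}\,.
\]
This is the characteristic polynomial of $e^{hC}$, where $C$ is the companion matrix of $P+\lambda^2Q$. So the $E_j$ are even entire functions of $\lambda$. Each zero satisfies $|\sigma_i|\leq\rho$ or $|\sigma_i^2+\lambda^2|\leq M$. Hence $E_j$ has exponential type at most $dh$ and is bounded on $\R$. By the Paley--Wiener--Schwartz theorem, it is the Fourier transform of an even distribution $\varepsilon_j$ supported in $[-dh,dh]$.

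Fix a nonzero $\eta\in C_c^\infty(\Omega)$. By finite propagation speed, there is $h_0>0$ such that $z_\eta=0$ on $(-2dh_0,2dh_0)$. Let $h<h_0$ and put $\xi_j=E_j(\Lambda)\eta$. Then $z_{\xi_j}=\varepsilon_j*z_\eta$ vanishes on $(0,dh)$. Since $V$ is causal, $\OO_M\xi=0$ on $(t_1,+\infty)$.

For this $\xi$ every $g_n$ is entire. So $\psi_n=0$, and $\OO_M\xi=0$ on $(0,t_1)$ too. As $\xi_{d+1}=\eta\neq0$, the set $R_M(S_{d+1,h})$ is not dense.

\begin{Remark}
{\rm Let $d\geq3$ and $t_1>2T_e$, and let $h<T_a$ lie outside the exceptional set. Theorem~\ref{t:values}(3) gives $\kappa(S_{d,h})\leq h$. So $R_0(S_{d,h})$ is not dense, while $R_M(S_{d,h})$ is dense and not closed.}
\end{Remark}

\section{Appendix: the proof of Theorem~\ref{t:reg}}

Put $y=\OO_0\xi$. We first prove that, for $m=1$ and $m=2$,
\begin{equation}\label{eq:gain}
y\in H^m(0,+\infty;U)\ \Longrightarrow\ \xi\in(\dom\Lambda^m)^k\,.
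\end{equation}
Extend $y$ to an element of $H^m(\R;U)$. Fix $T_e<T<r<\kappa$ and let $0<\theta<\theta_0=r-T$. Put
\[
B_\theta=2R_+(\theta)-2I\,,\qquad\Delta_\theta g=g(\cdot+\theta)+g(\cdot-\theta)-2g\,.
\]
By~(\ref{eq:cos}), $z_{B_\theta\eta}=\Delta_\theta z_\eta$. We apply $\Delta_\theta$ to~(\ref{eq:link}) in the variable $\tau$ and get, for $0<\tau<T$,
\[
2z_{B_\theta F(x)}(\tau)=\Pi\big[(\Delta_\theta y)(\cdot-\tau)-(\Delta_\theta y)(\cdot+\tau)\big](x)\,.
\]
The function which Lemma~\ref{l:F} associates with $B_\theta\xi$ is $B_\theta F$. So, as in~(\ref{eq:chain}),
\begin{equation}\label{eq:diff}
\|B_\theta\xi\|\leq M\|\Delta_\theta y\|_\R\,,
\end{equation}
with $M$ independent of $\theta$.

If $m=2$, the right hand side of~(\ref{eq:diff}) is $O(\theta^2)$. Dividing by $\theta^2$ and using Fatou's lemma we get $\xi\in(\dom A)^k$.

If $m=1$, we square~(\ref{eq:diff}) and integrate against $\theta^{-3}\dd\theta$ on $(0,\theta_0)$. By Plancherel's theorem the right hand side gives at most $M\|y'\|_\R^2$. On the left hand side we use
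\[
\int_0^{\theta_0}\frac{(1-\cos\lambda_n\theta)^2}{\theta^3}\dd\theta\geq\lambda_n^2\int_0^{\lambda_1\theta_0}\frac{(1-\cos s)^2}{s^3}\dd s\,.
\]
This proves~(\ref{eq:gain}).

Now let $\OO_M\xi=0$, so that
\[
y(t)=-\sum_j\big((V-I)z_{\xi_j}\big)^+(t_j-t)\,.
\]
A function in $\mathcal H^m$ remains of class $H^m$ when it is extended by zero to negative times. So Lemma~\ref{l:V} gives $y\in H^1$, and~(\ref{eq:gain}) gives $\xi\in(\dom\Lambda)^k$. A second use of Lemma~\ref{l:V} gives $y\in H^2$, and~(\ref{eq:gain}) gives $\xi\in(\dom A)^k$.\End

\end{document}
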